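# A Short Proof of the Convergence Bound for FB-MOAC

Claude

*Autonomous unpublished manuscript*

## Abstract

FB-MOAC is a multi-objective actor-critic algorithm for forward-backward Markov decision processes (FB-MDPs), due to Amidzadeh and Di Francesco. Their main theorem bounds the average Pareto-stationarity measure of its iterates. The existing proof goes through a backward Bellman equation, a closed form for the actor weights, and a separate monotonicity theorem. This note removes all three and obtains the bound by summing one chain of three inequalities. The constants and learning rates are unchanged, and the bound holds for each reward separately.

The printed statement needs two corrections, and we show by counterexample that it is false without either. Its last iterate must be $\theta^{I+1}$ instead of $\theta^I$. It also relies on a policy-gradient formula that fails on some FB-MDPs. Our proof covers the original algorithm whenever that formula is valid, and it covers every FB-MDP once the advantage functions are corrected.

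## 1 Introduction

Many reinforcement learning (RL) problems have several rewards that compete for the same actions. In an FB-MDP, some of these rewards depend on a state that evolves backward from the end of the episode. Amidzadeh & Di Francesco (2025), hereafter AD, introduced this model together with the FB-MOAC algorithm. Their main result (Theorem 4.3, restated as Theorem B.7) measures how close the policy comes to Pareto stationarity over $I$ updates.

Their analysis solves the quadratic program for the actor weights explicitly. The solution is substituted once to show that the expected rewards increase, and a second time to bound the sum of their increments. We show that neither step is needed. The contributions are as follows.

- We prove the policy-gradient formula for corrected advantages from one conditional independence, without a backward Bellman equation (Section 3).
- We give a self-contained proof of the bound that follows a single reward and never computes the weights. Monotonicity and the $\mathcal O(1/\sqrt I)$ rate come from the same display (Section 4).
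- We compare the two proofs and show that both corrections to the printed statement are necessary (Section 5).

**Notation:** $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, $\mathbf 1$ is the all-ones vector, and $\Sigma=\{\beta\in\mathbb R^m:\beta\ge0,\ \mathbf 1^\top\beta=1\}$ is the simplex. A hat marks a stochastic estimate.

## 2 Background

We begin with two observations that shape the proof, and then credit the work on which it builds.

### 2.1 Motivating Examples

**Weights on the boundary.** Let $G$ have $m$ columns, and let $\beta$ minimize $\|G\beta\|$ over $\Sigma$. From the closed form of $\beta$, AD derive $\mathbf 1^\top G^\top G\beta=m\|G\beta\|^2$. This identity can fail on the boundary of $\Sigma$. For the columns $(1,0)$ and $(2,1)$, the minimizer is $\beta=(1,0)$ and the two sides are $3$ and $2$. An inequality is enough, and it holds in all cases.

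**Feedback through the forward state.** An action changes the next forward state, and therefore the later actions. It can thus affect backward rewards at both earlier and later times. A policy gradient has to account for both effects.

### 2.2 Related Work

**Forward-Backward MDPs.** The argument of AD is the only earlier proof of their bound that we know. Its learning-rate condition and its use of the closed form go back to Amidzadeh (2023). We keep two steps from AD: the cancellation of critic residuals, and the final telescoping with the smallest learning rate.

**Multi-objective Gradient Methods.** The minimum-norm direction and the projection inequality in Lemma 3.1(i) are classical (Fliege & Svaiter, 2000; Désidéri, 2012). Fliege et al. (2019) and Hu et al. (2026) prove deterministic rates by combining such inequalities with smoothness and telescoping. Weights computed from sampled gradients introduce a bias (Zhou et al., 2022). Chen (2026) gives a short analysis of that case which also follows a single objective. Its noise term vanishes through growing batches, so it does not give the bound of AD. For one objective, our one-step estimate is that of Ghadimi & Lan (2013). None of these tools is new here. Our contribution is the shorter route from them to the bound of AD.

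**Policy Gradients.** We use the likelihood-ratio identity (Williams, 1992; Schulman et al., 2015). Our corrected advantages are an instance of the critics and baselines of Weber et al. (2019), and we verify them directly. Value functions for past costs appear in Satija et al. (2020). The bias caused by omitting the outer discount factor is known (Nota & Thomas, 2020).

## 3 Multi-Objective FB-MDPs

This section provides the two facts needed later, one about convex hulls and one about policy gradients.

### 3.1 Pareto Stationarity

A point is *Pareto stationary* if the convex hull of the gradients of the objectives contains the origin. The squared distance from the origin to this hull measures the failure of stationarity.

**Lemma 3.1.** *Let $G=[g_1,\dots,g_m]$, let $\beta$ minimize $\|G\beta\|$ over $\Sigma$, and put $d=G\beta$. Then:*

*(i) $\langle g_j,d\rangle\ge\|d\|^2$ for every $j$.*

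*(ii) If $G^\top G$ is invertible, then $\kappa(G):=\big(\mathbf 1^\top(G^\top G)^{-1}\mathbf 1\big)^{-1}\le\|d\|^2$.*

*Proof.* (i) On $[0,1]$, the function $x\mapsto\|d+x(g_j-d)\|^2$ is smallest at $0$. Its derivative there, $2\langle g_j-d,d\rangle$, is therefore nonnegative.

(ii) The vector $v=G(G^\top G)^{-1}\mathbf 1$ satisfies $\langle v,d\rangle=\mathbf 1^\top\beta=1$ and $\|v\|^2=1/\kappa(G)$. Apply the Cauchy–Schwarz inequality. ∎

### 3.2 Forward-Backward Markov Decision Processes

An episode $\tau$ of length $T$ starts from given states $s_1$ and $y_T$. A forward pass draws $a_t\sim\pi_\theta(\cdot|s_t)$ and $s_{t+1}\sim P_f(\cdot|s_t,a_t)$. A backward pass then draws $y_{t-1}\sim P_b(\cdot|y_t,a_t)$ for $t=T,\dots,2$.

There are $m$ rewards, indexed by $j\in S_f\cup S_b$. For a discount factor $\gamma\in[0,1]$, the rewards and returns are

$$
\begin{aligned}
r_t&=r^f_j(s_t,a_t), & R&=\textstyle\sum_{t=1}^T\gamma^{t-1}r_t &&(j\in S_f),\\
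r_t&=r^b_j(y_t,a_t), & R&=\textstyle\sum_{t=1}^T\gamma^{T-t}r_t &&(j\in S_b).
\end{aligned}
$$

We omit $j$ from rewards, returns, values and advantages. The objectives are $J_j(\theta)=\mathbb E\{R\}$ for $\theta\in\mathbb R^n$.

We use the regularity conventions implicit in AD. The policy has a positive density that is differentiable in $\theta$, differentiation under the integral is allowed, and the expectations that appear are finite. In particular, the score $\ell_t=\nabla_\theta\log\pi_\theta(a_t|s_t)$ satisfies

$$
\mathbb E\{\ell_t\mid s_t\}=\nabla_\theta\!\int\pi_\theta(a|s_t)\,da=0. \tag{1}
$$

### 3.3 Characterizing the Gradient

An actor-critic method relies on advantages $A_t$ that satisfy, for each $j$ and $\theta$,

$$
\nabla J_j(\theta)=\mathbb E\Big\{\sum_{t=1}^T\ell_tA_t\Big\}. \tag{2}
$$

Define the value functions

$$
\begin{aligned}
V^f_t(s_t)&=\mathbb E\big\{\textstyle\sum_{u\ge t}\gamma^{u-t}r_u\mid s_t\big\},\\
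V^b_t(y_t,s_t)&=\mathbb E\big\{\textstyle\sum_{u\le t}\gamma^{t-u}r_u\mid y_t,s_t\big\},\\
U_t(y_{t-1},s_t)&=\mathbb E\big\{\textstyle\sum_{u<t}\gamma^{t-1-u}r_u\mid y_{t-1},s_t\big\},
\end{aligned}
$$

with $V^f_{T+1}=V^b_0=U_1=0$. The *original advantages* of AD are

$$
A_t=\begin{cases}
r_t+\gamma V^f_{t+1}(s_{t+1})-V^f_t(s_t), & j\in S_f,\\[2pt]
r_t+\gamma V^b_{t-1}(y_{t-1},s_{t-1})-V^b_t(y_t,s_t), & j\in S_b.
\end{cases}\tag{3}
$$

AD state (2) for these advantages in their Equation (5) and Lemma 3.8. Section 5.3 shows that this can fail. We therefore also consider the *corrected advantages*

$$
A_t=\begin{cases}
\gamma^{t-1}\big(r_t+\gamma V^f_{t+1}(s_{t+1})-V^f_t(s_t)\big), & j\in S_f,\\[2pt]
\sum_{u\ge t}\gamma^{T-u}r_u+\gamma^{T-t+1}U_t(y_{t-1},s_t), & j\in S_b.
\end{cases}\tag{4}
$$

**Lemma 3.2.** *The advantages (4) satisfy (2) on every FB-MDP.*

The proof is in Appendix A.

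**Remark 3.3.** The correction needs no extra samples, because the backward pass has already observed $r_t,\dots,r_T$ when it reaches time $t$. The original advantages do satisfy (2) in some cases, for instance when $\gamma=1$ and $P_f$ does not depend on the action (see Appendix A).

## 4 Forward-Backward Multi-Objective RL

We now recall the actor update and prove the bound.

### 4.1 The Forward-Backward Algorithm

Iteration $i$ starts with an actor parameter $\theta^i$ and with a critic $\hat V$ for each value function $V$ in the advantages. It draws a fresh episode under $\pi_{\theta^i}$, so the episode and the critics are independent given $\theta^i$. Replacing each $V$ by $\hat V$ turns $A_t$ into $\hat A_t$.

Let $G_i$ be the matrix with columns $\nabla J_j(\theta^i)$, and let $\hat G_i$ be the matrix with the corresponding columns $\sum_t\ell_t\hat A_t$. The update analyzed by AD is

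$$
\theta^{i+1}=\theta^i+\mu_i\hat G_i\beta^i,\qquad
\beta^i\in\operatorname*{argmin}_{\beta\in\Sigma}\big\|\mathbb E\{\hat G_i\mid\theta^i\}\,\beta\big\|^2. \tag{5}
$$

Here the learning rates $\mu_i$ are deterministic, and $\beta^i$ is a measurable function of $\theta^i$. The training of the critics enters the analysis only through the assumptions below.

### 4.2 Convergence Analysis

We adopt the three assumptions of AD, applied to the advantages in use.

**Assumption 1:** Each critic satisfies $\mathbb E\{\hat V(x)\mid\theta^i\}=V(x)+\delta$, where the residual $\delta$ does not depend on the argument $x$.

**Assumption 2:** The gradient $\nabla J_j$ is $L_f$-Lipschitz for $j\in S_f$ and $L_b$-Lipschitz for $j\in S_b$. We write $L=\max\{L_f,L_b\}$.

**Assumption 3:** For a positive semi-definite matrix $B$, we have $\mathbb E\{\hat G_i^\top\hat G_i\mid\theta^i\}-G_i^\top G_i\preceq B$.

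Integrating the gradient along a segment turns Assumption 2 into

$$
J_j(\theta+v)-J_j(\theta)\ge\langle\nabla J_j(\theta),v\rangle-\tfrac L2\|v\|^2. \tag{6}
$$

**Theorem 4.1.** *Run (5) with the advantages (4) on any FB-MDP, or with the advantages (3) on any FB-MDP where they satisfy (2). Suppose that Assumptions 1–3 hold, that $0<\mu_I\le\dots\le\mu_1$, and that almost surely*

$$
\mu_iL\le1\qquad\text{and}\qquad\mu_iL\|B\|\le\kappa(G_i)\qquad(1\le i\le I). \tag{7}
$$

*Then, for every $j\in S_f\cup S_b$,*

$$
\frac1I\sum_{i=1}^I\mathbb E\big\{\|G_i\beta^i\|^2\big\}\le
\frac{L\|B\|}{I}\sum_{i=1}^I\frac{\mu_i}{2-\mu_iL}
+\frac{2}{I\mu_I}\,\mathbb E\big\{J_j(\theta^{I+1})-J_j(\theta^1)\big\}. \tag{8}
$$

Condition (7) is the learning-rate condition of AD. The average of (8) over $j$ is their bound, with the last index corrected.

*Proof.* By Assumption 1, $\mathbb E\{\hat A_t-A_t\mid\theta^i,\tau\}$ is a linear combination of residuals and does not depend on $\tau$. Hence (1) and (2) give $\mathbb E\{\hat G_i\mid\theta^i\}=G_i$. So Lemma 3.1 applies to $d_i=G_i\beta^i$.

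Given $\theta^i$, the direction $\hat G_i\beta^i$ has mean $d_i$. Its second moment is at most $\|d_i\|^2+\|B\|$, by Assumption 3 and $\|\beta^i\|\le1$. Writing $q_i=\mathbb E\|d_i\|^2$, we obtain

$$
\begin{aligned}
\mathbb E\big\{J_j(\theta^{i+1})-J_j(\theta^i)\big\}
&\overset{(a)}{\ge}\mu_i\,\mathbb E\langle\nabla J_j(\theta^i),d_i\rangle-\frac{L\mu_i^2}{2}\big(q_i+\|B\|\big)\\
&\overset{(b)}{\ge}\frac{\mu_i(2-\mu_iL)}{2}\left(q_i-\frac{\mu_iL\|B\|}{2-\mu_iL}\right)\\
&\overset{(c)}{\ge}\frac{\mu_I}{2}\left(q_i-\frac{\mu_iL\|B\|}{2-\mu_iL}\right).
\end{aligned}\tag{9}
$$

Step (a) is (6), and step (b) is Lemma 3.1(i). For (c), condition (7) and Lemma 3.1(ii) give $2-\mu_iL\ge1$ and $q_i\ge\mu_iL\|B\|$. The large parenthesis is thus nonnegative, and its coefficient is at least $\mu_I/2$.

Summing (9) over $i=1,\dots,I$ and multiplying by $2/(I\mu_I)$ gives (8). ∎

**Remark 4.2 (Monotonicity and singular gradients).** The last line of (9) is nonnegative, so every expected reward is nondecreasing. This is the conclusion of Theorem B.3 of AD. Moreover, the second condition in (7) is used only through $\mu_iL\|B\|\le q_i$. The theorem holds under this weaker condition, which also makes sense when $G_i^\top G_i$ is singular.

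**Corollary 4.3 (Sublinear convergence).** *In Theorem 4.1, replace (7) by $\mu_i=c/\sqrt i$ with $c>0$ and $cL\le1$. If $\sup J_j-\inf J_j\le D$ for some $j$, then*

$$
\frac1I\sum_{i=1}^I\mathbb E\big\{\|G_i\beta^i\|^2\big\}\le\frac{2D/c+2cL\|B\|}{\sqrt I}.
$$

Appendix B derives this from step (b) of (9).

## 5 Evaluation

We first compare the two proofs. We then give the counterexamples behind the two corrections. Each uses one reward, so that $\beta^i=1$, and exact critics, so that Assumption 1 holds.

### 5.1 Comparison with the Original Proof

| Task | AD | This note |
|---|---|---|
| Policy gradient | Backward action values and a Bellman equation (Lemma 3.8) | One conditional independence |
| Actor weights | Closed form (Corollary 3.5), substituted twice | Never computed |
| Replacing $\mu_i$ by $\mu_I$ | Separate monotonicity result (Theorem B.3) | Sign of one parenthesis |
| Final estimate | Second matrix computation, summed over all rewards (Theorem B.7) | Sum of (9) for one reward |

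The shorter argument also covers weights on the boundary of the simplex. It bounds the stationarity measure by the smallest gain among the rewards, where AD use the average gain.

### 5.2 Case Study: The Last Iterate

The bound in AD is printed with $\theta^I$ in place of $\theta^{I+1}$, although the sum in their proof also telescopes to $\theta^{I+1}$. The printed version fails for every $I\ge1$, even when (2) holds.

Fix $I$. Let $f$ be a bounded function with a bounded, $1$-Lipschitz derivative, such that $f(\theta)=\theta^2/2$ on $[0,2^I]$. For example, $f'$ can be a triangle wave. Take $T=1$, actions $a\in\{-1,1\}$, a constant $K>\sup|f|$, and

$$
r^f(s,a)=Ka,\qquad \pi_\theta(a|s)=\tfrac12\big(1+af(\theta)/K\big).
$$

Then $J=f$, the advantages (3) and (4) coincide, and

$$
\hat G=f'(\theta)\,\frac{1-af(\theta)/K}{1+af(\theta)/K}.
$$

As $K\to\infty$, this tends to $f'(\theta)$ uniformly in $(\theta,a)$. Hence Assumption 3 holds with $B\to0$.

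Take $L=\mu_i=\theta^1=1$. For $i\le I$, we have $\theta^i\to2^{i-1}$ uniformly over all outcomes. Thus $\kappa(G_i)\to4^{i-1}$, and (7) holds for large $K$. After multiplication by $I$, the printed inequality tends to

$$
\sum_{i=1}^I4^{i-1}\le4^{I-1}-1,
$$

which is false.

### 5.3 Case Study: The Backward Gradient

With the original advantages, Assumptions 1–3 and (7) alone do not imply the bound.

Take $T=2$ and $\gamma=1$, and let $s_1$ be a start symbol outside $\mathbb R$. Define

$$
a_1\sim\mathcal N(\theta,1),\quad s_2=a_1,\quad a_2\sim\mathcal N(s_2,1),\quad y_2=1,\quad y_1=0,\quad r^b(y,a)=ya.
$$

Then $J(\theta)=\mathbb E\{a_2\}=\theta$, so $G_i=1$. However, $\ell_2=0$, and the advantage (3) vanishes at $t=1$. Therefore $\hat G_i=0$, formula (2) fails, and the actor never moves.

Assumptions 1–3 and (7) hold with $L=B=1$ and $\mu_i=1/2$. For every $I$, and with either choice of last index, the bound reads $1\le1/3$.

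The error arises in step (b) of Appendix A of AD, which drops the backward rewards received after the action. In this example, the corrected advantage (4) is $A_1=a_2$. It gives $\mathbb E\{(a_1-\theta)a_2\}=1$, as required.

## 6 Conclusion and Limitations

The convergence bound for FB-MOAC follows from smoothness, two elementary facts about a minimum-norm point, and a telescoping sum. The statement as printed is false. With its last index corrected, we have proved it for the original advantages whenever their gradient formula holds, and for the corrected advantages on all FB-MDPs.

As in AD, the accuracy of the critics is assumed, and the weights in (5) use exact expected gradients. The error from estimating those gradients is not covered. The bound controls average stationarity, and by itself it implies neither convergence of the last iterate nor local Pareto optimality.

## A Proof of Lemma 3.2

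The law of an episode depends on $\theta$ only through the factors $\pi_\theta(a_t|s_t)$. Differentiating gives $\nabla J_j=\sum_t\mathbb E\{\ell_tR\}$. By (1), it suffices to show that

$$
\mathbb E\{R-A_t\mid s_t,a_t\}\ \text{ is a function of } s_t \text{ alone.} \tag{10}
$$

Given $s_t$, the history $h_t=(s_u,a_u)_{u<t}$ is independent of $(a_t,s_{t+1},\dots,a_T,y_T,\dots,y_{t-1})$. Indeed, the latter variables are generated from $s_t$ and the fixed $y_T$ by fresh draws.

For a forward reward, the Markov property gives $\sum_{u>t}\gamma^{u-1}r_u$ and $\gamma^tV^f_{t+1}(s_{t+1})$ the same mean given $(s_t,a_t)$. The rest of $R-A_t$ is $\sum_{u<t}\gamma^{u-1}r_u+\gamma^{t-1}V^f_t(s_t)$. This is a function of $(h_t,s_t)$, so (10) holds.

For a backward reward, $A_1=R$. For $t\ge2$,

$$
R-A_t=\gamma^{T-t+1}\Big(\sum_{u<t}\gamma^{t-1-u}r_u-U_t(y_{t-1},s_t)\Big).
$$

The rewards $r_1,\dots,r_{t-1}$ are generated from $(h_t,y_{t-1})$ by fresh draws from $P_b$. They are therefore independent of $a_t$ given $(y_{t-1},s_t)$. By the definition of $U_t$, we get $\mathbb E\{R-A_t\mid y_{t-1},s_t,a_t\}=0$, and (10) holds. ∎

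**The special case in Remark 3.3.** This case is not needed for Theorem 4.1. Let $\gamma=1$, and let $P_f$ ignore the action. The forward advantages in (3) and (4) agree. For the backward advantage in (3),

$$
R-A_t=\Big(\sum_{u>t}r_u+V^b_t(y_t,s_t)\Big)+\Big(\sum_{u<t}r_u-V^b_{t-1}(y_{t-1},s_{t-1})\Big).
$$

An action now has no influence on later actions, so the first parenthesis is independent of $a_t$ given $s_t$. The second vanishes for $t=1$. For $t\ge2$, the actions $(a_1,\dots,a_{t-1})$ are independent of $(s_t,a_t,y_{t-1})$ given $s_{t-1}$. The second parenthesis therefore has mean zero given $(y_{t-1},s_{t-1},s_t,a_t)$, and (10) follows. ∎

## B Proof of Corollary 4.3

Put $\Delta_i=\mathbb E\{J_j(\theta^{i+1})-J_j(\theta^i)\}$. Steps (a) and (b) of (9) do not use (7). Since $2-\mu_iL\ge1$, they give

$$
q_i\le 2\Delta_i/\mu_i+\mu_iL\|B\|.
$$

With the convention $1/\mu_0=0$, summation by parts yields

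$$
\sum_{i=1}^I\frac{\Delta_i}{\mu_i}
=\sum_{k=1}^I\Big(\frac1{\mu_k}-\frac1{\mu_{k-1}}\Big)\sum_{i=k}^I\Delta_i
\le\frac D{\mu_I}.
$$

The claim follows from $\mu_I=c/\sqrt I$ and $\sum_{i\le I}\mu_i\le2c\sqrt I$. ∎

**Remark B.1.** The corollary has to drop the second condition in (7). If that condition held for all $i$, step (b) of (9) would give $\Delta_i\ge\frac12\mu_i^2(1-\mu_iL)L\|B\|$. For $\mu_i=c/\sqrt i$ and $L\|B\|>0$, these increments have an infinite sum, which is impossible when $J_j$ is bounded.
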